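\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Asymptotic two-way communication cost of exactly simulating a quantum channel followed by a projective measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine, for large $n$, the expected number of classical bits needed to simulate exactly the transmission of $n$ qubits followed by a projective measurement, when the parties share unlimited randomness and may communicate in both directions. If the measurement has at most $2^\ell$ outcomes, the optimal cost on the hardest input is $(1+o(1))\,\ell\,2^n$, uniformly for $1\le\ell\le n$. The error is $o(2^n)$ whenever $n-\ell\to\infty$. In particular, Montina's bound $2^n-1$, derived for one-way messages of fixed length and a single rank-$1$ projector, is asymptotically the true two-way cost of that task. For a uniformly random state and measurement basis, the optimal average cost is $(n-0.6099\ldots)2^n+o(2^n)$. The lower bounds use no conjecture. They follow from two entropy inequalities for a random vector and an independent random projector that never annihilates it.
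\end{abstract}
\maketitle

The state of $n$ qubits depends on exponentially many continuous parameters, but a projective measurement returns at most $n$ bits. A classical simulation of a quantum channel has to reproduce only these bits, and it is natural to ask what each of them costs. For one qubit, two classical bits and shared randomness are enough~\cite{toner}. For $n$ qubits, the work of Brassard, Cleve and Tapp~\cite{brassard} shows that the cost grows at least as $2^n$. Montina~\cite{montina} considered a receiver who tests a single rank-$1$ projector. He showed that a one-way message of fixed length needs about $0.293\times2^n$ bits for large $n$, and $2^n-1$ bits if the complex version of the double cap conjecture holds. Proofs of the real~\cite{ibiapina} and complex~\cite{complexcap} conjectures appeared in 2026.

For one-way messages of fixed length the matter is now closed. De Gois, Santos and Vieira~\cite{degois} showed that no finite length suffices for $n\ge2$, and Castellano, Sekatski and Brunner~\cite{castellano} showed that even the expected size of the alphabet is infinite. What remains finite is the expected number of bits. It can be made $O(n2^n)$ with two-way~\cite{massar} or one-way~\cite{castellano} communication. In the other direction, Montanaro~\cite{montanaro} proved an $\Omega(2^n)$ bound for two-way protocols, even approximate ones, and Montina and Wolf~\cite{wolf} derived $n2^{n-1}$ for one-way protocols from two unproved hypotheses. Two-way average costs have also been bounded for particular nonlocal games~\cite{chen}. These results give neither the leading constant of the two-way cost of a channel nor its dependence on the number of outcomes.

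In this article, we find both. Asymptotically, every bit of the outcome costs $2^n$ bits of expected communication. For one bit, this extends the bound of Ref.~\cite{montina} to interactive protocols of variable length and shows that it is asymptotically optimal among them. For a complete rank-$1$ measurement on random inputs, we also find the second-order term. Interaction is the main difficulty. The receiver can describe his measurement while the sender describes her state, so a bound on the volume of a single set is not enough. We need the precise trade-off between the information released by the two parties.

We begin with this trade-off, which is a geometric statement. Let $\psi$ be a unit vector of $\mathbb C^N$ and $P$ an orthogonal projector of rank $k$, with $0<k<N$. Put
\be
\tau=k/N,\qquad p=\langle\psi|P|\psi\rangle .
\ee
We write $\sigma$ for the unitarily invariant probability measure on either space, and $D(\mu)$ for the relative entropy of $\mu$ with respect to $\sigma$, in nats. The symbol $\E$ refers to independent $\psi$ and $P$ with laws $\mu$ and $\nu$. We call the pair $(\mu,\nu)$ {\it separated} if $D(\mu)$ and $D(\nu)$ are finite and $p>0$ everywhere on the product of the closed supports.

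{\bf Proposition 1.} {\it There are absolute constants $c,\tau_0>0$ such that, for $\tau\le\tau_0$, every separated pair satisfies}
\be\label{prop1}
D(\mu)+D(\nu)\ge(N-1)\,\E\ln\frac1p-cN\sqrt{\tau\ln(1/\tau)} .
\ee

{\bf Proposition 2.} {\it Fix an integer $m\ge4$, and let $\beta=m^2/(m-1)$ and $N=mk$. As $k\to\infty$, every separated pair satisfies
\be\label{prop2}
D(\mu)+D(\nu)\ge N\ln m-\beta N\Big(\E p-\frac1m\Big)-o(N),
\ee
where the error term does not depend on the pair.}

The following picture explains these bounds. The kernel of a typical projector makes an angle $\arcsin\sqrt\tau$ with a given vector. It therefore misses a slightly smaller cap around that vector, and the uniform law on this cap has $D(\mu)\simeq N\ln(1/\tau)$. Tilting the projector towards the center allows a larger cap and lowers $D(\mu)+D(\nu)$, but it also raises $p$. The propositions limit what can be gained without raising $p$.

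For $k=1$, Proposition~1 resembles the entropic form of the Blaschke--Santal\'o inequality~\cite{fathi}, with the difference that the inner product only has to avoid one value. A Fourier approach to the classical inequality is found in Ref.~\cite{bianchi}. Like Ref.~\cite{degois}, we use the fact that averaging makes the law of the overlap smooth near orthogonality, but we need about $N$ derivatives and sharp constants. Proposition~2 is proved by removing one dimension at a time, in the spirit of the cavity method~\cite{mpv}. A small penalty term enforces concentration and plays the role of the low-entropy decompositions of Ref.~\cite{eldan}.

{\bf Proof of Proposition 1.} Put $\epsilon=\sqrt{\tau\ln(1/\tau)}$ and note that $\ln N=O(N\epsilon^2)$. All implied constants in this proof are absolute.

(a) It is enough to show that
\be\label{bounded}
\ln(F_1F_2)\ge N\,\E\ln(1/p)-O(N\epsilon)
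\ee
when the densities of $\mu$ and $\nu$ are bounded by $F_1$ and $F_2$. Indeed, let $f$ be the density of a general $\mu$ and let $J=\lceil\max\{0,\ln f(\psi)\}\rceil$. Then $\E J\le D(\mu)+2$. Comparison with a geometric law bounds the entropy of $J$ by $\E J/N+\ln(N+1)$. Given $J=j$, the density is at most $e^j/\Pr(J=j)$, and the logarithm of this bound has mean at most $(1+1/N)D(\mu)+O(\ln N)$. We split $\nu$ in the same way and average Eq.~(\ref{bounded}) over the pairs of pieces. This gives Eq.~(\ref{prop1}), because $N/(1+1/N)\ge N-1$.

(b) Let $\phi$ be a uniform unit vector in the range of $P$. Let $r_1,r_2$ be independent, with density proportional to $r^{2N-1}$ on $[1/2,1]$. The vectors $r_1\psi$ and $r_2\phi$ of $\mathbb R^{2N}$ are independent, and their Lebesgue densities $h_1,h_2$ satisfy $h_i\le2F_iN!/\pi^N$. Define $a>0$ and $\chi$ by
\be\label{defa}
a^{2N}=\frac{(N/e)^{2N}}{4F_1F_2\,N!^2},\qquad
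\chi(\xi)=\E\exp\big(i\xi\,r_1r_2\re\langle\phi|\psi\rangle/a\big).
\ee
For $\hat h(y)=\int h(x)e^{-2\pi ix\cdot y}dx$ on $\mathbb R^{2N}$ and $0\le\theta\le1/2$, Beckner's inequality~\cite{beckner} states that
\be
\|\hat h\|_{1/\theta}\le\big[\theta^\theta(1-\theta)^{\theta-1}\big]^N\|h\|_{1/(1-\theta)} .
\ee
We have $\chi(\xi)=\int h_2(y)\hat h_1(-\xi y/2\pi a)\,dy$ and $\|h_i\|_{1/(1-\theta)}\le\|h_i\|_\infty^\theta$. H\"older's inequality then gives, for $\xi>0$,
\be
|\chi(\xi)|\le\big[\theta^\theta(1-\theta)^{\theta-1}\big]^N\Big(\frac{2N}{e\xi}\Big)^{2N\theta}.
\ee
Take $\theta=j/2N$. Since $(l/e)^l/l!$ decreases from the value $1$ at $l=0$,
\be\label{decay}
\xi^{2j}|\chi(\xi)|^2\le\frac{(j/e)^j(2N/e)^{2N}}{[(2N-j)/e]^{2N-j}}\le\frac{j!\,(2N)!}{(2N-j)!},\qquad j=0,\dots,N .
\ee

(c) Let $d=2k-2$ and $L=N-d$. For small $\tau_0$ we have $L\ge N/2$. We use the normalized reverse Bessel polynomial $b$ and the classical formula for its modulus,
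\be
b(z)=\sum_{j=0}^L\frac{z^j}{j!}\prod_{l=0}^{j-1}\frac{2L-2l}{2L-l},\qquad
|b(i\xi)|^2=\sum_{j=0}^L\frac{c_{L-j}}{c_L}\,\frac{(2L-j)!}{j!\,(2L)!}\,\xi^{2j},
\ee
where $c_l=4^{-l}\binom{2l}{l}$. The second identity is the expansion of $\mathsf j_L^2+\mathsf y_L^2$ for spherical Bessel functions~\cite{dlmf}. Define a polynomial $Q$ by $\xi Q(\xi^2)=\operatorname{Im}b(i\xi)$. For $j\le L$,
\be
\frac{(j+d)!}{j!}\cdot\frac{(2N)!}{(2L)!}\cdot\frac{(2L-j)!}{(2L-j+d)!}\le N^d(2N)^{2d}(2/N)^d\le(3N)^{2d}.
\ee
We apply Eq.~(\ref{decay}) with $j+d$ in place of $j$ to each term of $|b(i\xi)|^2$, and use $\sum_{l\le L}c_l=(2L+1)c_L$. The result is
\be\label{uniform}
|\xi^{2k-1}Q(\xi^2)\chi(\xi)|\le\sqrt{2N+1}\,(3N)^d .
\ee

(d) The function $\chi$ is the radial Fourier transform of a rotation-invariant random vector $W\in\mathbb R^{2k}$ of length $R=r_1r_2\sqrt p/a$. For $\eta>0$ put
\be
\Gamma(y)=\int_0^\infty s^{-k}e^{-s-y^2/4s}ds,\qquad U(z)=\frac{\eta^d}{(4\pi)^k}\,\E\,\Gamma(\eta|z-W|).
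\ee
Thus $U$ is the law of $W$ convolved with the fundamental solution of $\eta^2-\nabla^2$, and its Fourier transform is $\chi(\xi)/(\eta^2+\xi^2)$. The pair is separated, so $R$ is bounded away from zero and $\nabla^2U=\eta^2U$ near the origin. Hence $Q(-\nabla^2)U(0)=Q(-\eta^2)U(0)$. The operator has order at most $L-1$, so Eq.~(\ref{decay}) with $j=N$ justifies Fourier inversion:
\be
Q(-\eta^2)\,\eta^d\,\E\,\Gamma(\eta R)=\frac2{(k-1)!}\int_0^\infty\frac{\xi^{2k-1}Q(\xi^2)\chi(\xi)}{\eta^2+\xi^2}\,d\xi .
\ee
Now $\eta Q(-\eta^2)=b_{\rm odd}(\eta)$ is the odd part of $b$. By Eq.~(\ref{uniform}),
\be\label{key}
b_{\rm odd}(\eta)\,\E\,\Gamma(\eta R)\le\frac{\pi\sqrt{2N+1}}{(k-1)!}\Big(\frac{3N}\eta\Big)^d .
\ee

(e) Let $\eta$ be an odd integer in $[N\epsilon,N\epsilon+2]$. For small $\tau_0$ we have $\max\{2,k\}\le\eta\le L/2$. The term $j=\eta$ alone gives $\ln b_{\rm odd}(\eta)\ge\eta-O(\ln N+\eta^2/N)$. As a function of $v=\ln y$, $\Gamma$ is decreasing and obeys $\Gamma_{vv}+d\,\Gamma_v=y^2\Gamma$, so it is convex. Therefore $\E\,\Gamma(\eta R)\ge\Gamma(y_0)$ with $y_0=\eta\exp(\E\ln R)$.

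If $y_0\le\eta$, the interval $y_0/2\le s\le y_0/2+1$ gives $\Gamma(y_0)\ge\eta^{-k}e^{-y_0-1}$, and Eq.~(\ref{key}) implies
\be
\eta-y_0\le O\big(\ln N+\eta^2/N+k\ln(3N/\eta)+k\ln(e\eta/k)\big)=O(N\epsilon^2).
\ee
So in every case $\E\ln R\ge-O(\epsilon)$, provided $\tau_0$ is small enough. Since $\sqrt p\ge aR$ and $2N\ln a\ge-\ln(F_1F_2)-O(\ln N)$, Eq.~(\ref{bounded}) follows. $\square$

The next proof needs concentration of measure. Let $\|\cdot\|$ be the Hilbert--Schmidt norm. There is an absolute constant $c_*$ such that every real $1$-Lipschitz function $\varphi$ of $\psi$, or of $P$, satisfies $\ln\E_\sigma e^{z(\varphi-\E_\sigma\varphi)}\le c_*z^2/4N$ for all real $z$. This follows from the logarithmic Sobolev inequality on the unitary group~\cite{meckes}. Together with the Gibbs variational principle, $\ln\E_\sigma e^h=\sup_\nu[\E_\nu h-D(\nu)]$, it gives
\be\label{conc}
\operatorname{Var}_\sigma\varphi\le c_*/N,\qquad(\E_\nu\varphi-\E_\sigma\varphi)^2\le c_*D(\nu)/N .
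\ee

{\bf Proof of Proposition 2.} Fix $0<\kappa<\min\{\tau_0,1/m\}$ and $0<\lambda<1/(2c_*)$. In this proof $N$ and $k$ vary subject to $\tau\le1/m$. The letter $K$ denotes constants that depend only on $m$. Implied constants may depend on $m,\kappa,\lambda$. For a separated pair put $\bar\psi=\E\psi$, $\bar P=\E P$, $H=\bar P-\tau I$ and
\be
{\cal F}=D(\mu)+D(\nu)+\beta N\,\E p-\lambda N\big(|\bar\psi|^2+\|H\|^2\big).
\ee
Let $F(N,k)$ be the infimum of $\cal F$. Equation~(\ref{conc}) for linear functions gives $N|\bar\psi|^2\le c_*D(\mu)$ and $N\|H\|^2\le c_*D(\nu)$, so
\be\label{coercive}
{\cal F}\ge(1-c_*\lambda)\big[D(\mu)+D(\nu)+\beta N\,\E p\big].
\ee
We compare $F(N,k)$ with $N\Phi(\tau)$, where
\be
\Phi(\tau)=1+\ln m+\frac{m\tau}{m-1}+\tau\ln(m\tau)+(1-\tau)\ln\frac{m(1-\tau)}{m-1}.
\ee
We have $\Phi(0)=1+\ln\beta$ and $\Phi(1/m)=\ln m+\beta/m$. For $\tau\ge\kappa$ and $\tau'=(k-1)/(N-1)$,
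\be\label{increment}
N\Phi(\tau)-(N-1)\Phi(\tau')=\ln\tau+G_m+O(1/N),\qquad G_m=2\ln m+\frac{2m-1}{m-1}.
\ee
Define the deficit ${\cal D}(N,k)=\max\{0,N\Phi(\tau)-F(N,k)\}$. We will prove that, uniformly for $\kappa\le\tau\le1/m$,
\be\label{step}
{\cal D}(N,k)\le{\cal D}(N-1,k-1)+K\lambda/\kappa+o(1).
\ee
This is enough. Start from $N=mk$ and iterate until $\tau<\kappa$; the dimension stays above $3N/4$. At the last stage, use Proposition~1, Eq.~(\ref{coercive}) and $\ln(1/p)+\beta p\ge\Phi(0)$. They bound the deficit there by $O(1)$ plus $N$ times a quantity that vanishes as $\kappa,\lambda\to0$. Letting $N\to\infty$, then $\lambda\to0$, and then $\kappa\to0$, we obtain Eq.~(\ref{prop2}).

(a) To prove Eq.~(\ref{step}), we may assume $F(N,k)\le N\Phi(\tau)$. Take a separated pair with ${\cal F}\le F(N,k)+1/N$, and let $A,B$ be its supports. By weak compactness and lower semicontinuity, $\cal F$ has a minimizer among the pairs carried by $A$ and $B$. From now on $(\mu,\nu)$ is this minimizer, and $\rho=\E|\psi\rangle\langle\psi|$. By Eq.~(\ref{coercive}), $D(\mu)+D(\nu)\le KN$, and so $\|H\|\le K$.

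The penalty is concave, so $\mu$ is still optimal when the penalty is replaced by its tangent at $\mu$. The same holds for $\nu$. The densities therefore have the Gibbs form
\be\label{gibbs}
f(\psi)\propto 1_A(\psi)\,e^{-\beta N\langle\psi|\bar P|\psi\rangle+2\lambda N\re\langle\bar\psi|\psi\rangle},\qquad
g(P)\propto1_B(P)\,e^{-\beta N\tr\rho P+2\lambda N\tr HP}.
\ee
Replacing $\mu$ by a law $\mu'$ on $A$ with mean $\bar\psi'$ changes $\cal F$ by $D(\mu'\|\mu)-\lambda N|\bar\psi'-\bar\psi|^2$, and this cannot be negative. The variational principle, and the same argument for $\nu$, give
\be\label{subg}
\ln\E\,e^{\re\langle h|\psi-\bar\psi\rangle}\le\frac{|h|^2}{4\lambda N},\qquad
\ln\E\,e^{\tr V(P-\bar P)}\le\frac{\|V\|^2}{4\lambda N}
\ee
for all vectors $h$ and Hermitian matrices $V$.

(b) Choose a unit vector $x$ with $\bar\psi=|\bar\psi|x$, and put
\be
u=\psi-\langle x|\psi\rangle x,\quad s=\langle x|P|x\rangle,\quad q=\langle u|P|u\rangle,\quad w=q-|\langle x|P|u\rangle|^2/s .
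\ee
Here $w$ is the squared length of the projection of $\psi$ on $\operatorname{ran}P\cap x^\perp$. Under the invariant measures, $s$ and $w$ have the laws ${\rm Beta}(k,N-k)$ and ${\rm Beta}(k-1,N-k+1)$, so each is below $y$ with probability at most $2^Ny^{k-1}$. By Eqs.~(\ref{gibbs}) and (\ref{subg}) and the entropy bound, $\int f^2d\sigma=\E f$ and $\int g^2d\sigma=\E g$ are $e^{O(N)}$. By the Cauchy--Schwarz inequality, the same probabilities under $\mu\otimes\nu$ are at most $e^{O(N)}y^{(k-1)/2}$. Since $k\ge\kappa N$, every fixed moment of $1/s$ and of $1/w$ is $O(1)$.

Write $O_*(\alpha)$ for a random variable whose $L^r(\mu\otimes\nu)$ norm is $O(\alpha)$ for each fixed $r$. Put $s_0=\E s$, $t_0=1-|\bar\psi|^2$ and
\be
\Delta=\tr\big[(|\psi\rangle\langle\psi|-\rho)(P-\bar P)\big].
\ee
The vector $u$ is a projection of $\psi-\bar\psi$. By Eq.~(\ref{subg}) and independence, each of
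\[
\Delta,\quad s-s_0,\quad|u|^2-t_0,\quad\langle x|P|u\rangle,\quad\langle u|P-\bar P|u\rangle
\]
is $O_*(N^{-1/2})$. So is $\langle u|H|u\rangle$, since expansion in eigenvectors of $H$ gives $|Hu|^2=O_*(\|H\|^2/N)$. Hence
\be\label{typical}
q=\tau t_0+O_*(N^{-1/2}),\qquad w=q+O_*(1/N),\qquad p=(1-t_0)s_0+\tau t_0+O_*(N^{-1/2}).
\ee
The bounds on the negative moments show that $s_0$ and $t_0$ are bounded away from zero.

(c) We next show that
\be\label{cov}
N\,\E(\Delta q)\ge t_0^2\,\tau(1-\tau)-o(1).
\ee
Let $T$ map a Hermitian matrix $V$ to the function $\langle u|V|u\rangle$ in the real space $L^2(\mu)$. The operator $TT^*$ has kernel $|\langle u|u'\rangle|^2$. Its trace is $\E|u|^4=t_0^2+o(1)$, and $\|TT^*\|^2=\E|\langle u|u'\rangle|^4=O(N^{-2})$ by Eq.~(\ref{subg}).

Let $\Pi$ project on the span of the constants, the functions $\langle\psi|V|\psi\rangle-\langle u|V|u\rangle$, and the eigenfunctions of $TT^*$ with eigenvalue above $N^{-3/2}$. The functions of the second kind depend on $V$ only through $Vx$, and there are $O(N)$ of the third kind. So $\Pi$ has rank $O(N)$, and $\|\Pi T\|^2\le\|\Pi\|\,\|TT^*\|=O(N^{-1/2})$. The map $T_1=(1-\Pi)T$ has operator norm at most $N^{-3/4}$, annihilates the identity matrix, and satisfies $\|T_1\|^2=t_0^2+o(1)$.

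For fixed $\psi$, the mean of $\Delta$ is zero. For fixed $P$, we have $(1-\Pi)\Delta=T_1(P-\bar P)$. Let $\varphi(P)$ be the $L^2(\mu)$ norm of this function. Then
\be
\E(\Delta q)=\E\big[\Delta\;T(P-\bar P)\big]=\E_\nu\varphi^2+\E\big[\Delta\;\Pi T(P-\bar P)\big].
\ee
By Eq.~(\ref{subg}), the mean square of $\Pi T(P-\bar P)$ is $O(\|\Pi T\|^2/N)$, so the last term is $O(N^{-5/4})$. Under $\sigma$, the covariance of $P$ is $N\tau(1-\tau)/(N^2-1)$ times the identity on traceless matrices. Hence $\E_\sigma\varphi^2\ge\tau(1-\tau)\|T_1\|^2/N$. Since $\varphi$ is $N^{-3/4}$-Lipschitz, Eq.~(\ref{conc}) gives $\E_\nu\varphi\ge(\E_\sigma\varphi^2)^{1/2}-O(N^{-3/4})$. This proves Eq.~(\ref{cov}).

(d) We now remove one dimension. Draw a unit vector $Y$ uniformly in $x^\perp$. Given $Y$, draw $\psi$ and a projector $P'$ of rank $k-1$ uniformly and independently in $Y^\perp$, and put $P=P'+|Y\rangle\langle Y|$. The resulting law of $(\psi,P)$ has density
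\be\label{jac}
J=\frac{k-1}{(N-1)s}\cdot\frac{k-2}{(N-1)w}
\ee
with respect to $\sigma\otimes\sigma$. Indeed, the law of $P$ is invariant under the stabilizer of $x$, whose orbits are the level sets of $s$. Now $s$ has the law ${\rm Beta}(k-1,N-k)$, which gives the first factor. Given $P$, the vector $Y$ is uniform in $\operatorname{ran}P\cap x^\perp$. Given $Y$, the law of $\psi$ is the limit as $y\to0$ of $\sigma$ conditioned on $|\langle Y|\psi\rangle|^2\le y$. This event has probability asymptotic to $(N-1)y$ for fixed $Y$, and to $(k-2)y/w$ for fixed $\psi$ and $P$. The ratio is the second factor. It integrates to one, so Scheff\'e's lemma justifies the limit.

Let $Z_Y$ be the mean of $f(\psi)g(P)$ given $Y$ in this experiment, with $f,g$ defined at every point by Eq.~(\ref{gibbs}). The mean of $Z_Y$ is $Z=\E J$. When $Z_Y>0$, the normalized restrictions of $f$ and $g$ define a pair $(\mu_Y,\nu_Y)$ in $Y^\perp$. It is separated, because $P'\psi=P\psi$.

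Let $\tilde\E$ refer to drawing $Y$ with density $Z_Y/Z$ and then $(\psi,P')$ from $\mu_Y\otimes\nu_Y$. The marginal law of $(\psi,P)$ is $(J/Z)\,\mu\otimes\nu$. Since $\tilde\E\ln(Z_Y/Z)\ge0$,
\be\label{entropy}
\tilde\E\,[D(\mu_Y)+D(\nu_Y)]\le\tilde\E\ln(fg)-\ln Z .
\ee
We bound the penalty of the new pair by the tangent at $(\bar\psi,H)$. Put
\be
\Lambda=\beta p-\lambda\big(2\re\langle\bar\psi|\psi\rangle-|\bar\psi|^2+2\tr HP-\|H\|^2\big).
\ee
Equation~(\ref{gibbs}) says that $\ln(fg)+N\Lambda={\cal F}+\beta N\Delta$ on $A\times B$. The matrix that replaces $H$ in the new pair is the conditional mean of $P-\tau'I-(1-\tau')|Y\rangle\langle Y|$, and $\tr H=0$. Averaging the functional of the new pair and using Eq.~(\ref{entropy}), we get
\be\label{cavity}
F(N-1,k-1)\le{\cal F}+\beta N\,\tilde\E\Delta-\tilde\E\Lambda-\ln Z+2\lambda N\,\big|\tilde\E\langle Y|H|Y\rangle\big| .
\ee

(e) It remains to evaluate these terms. By Eq.~(\ref{typical}) and the bounds on the negative moments,
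\be
J=\frac\tau{s_0t_0}\Big[1-\frac{s-s_0}{s_0}-\frac{q-\tau t_0}{\tau t_0}\Big]+O_*(1/N).
\ee
Thus $\ln Z=\ln(\tau/s_0t_0)+o(1)$ and $\tilde\E\Lambda\ge\beta[(1-t_0)s_0+\tau t_0]-K\lambda-o(1)$. Since $\Delta$ has mean zero for fixed $P$, Eq.~(\ref{cov}) gives $N\tilde\E\Delta\le-t_0(1-\tau)+o(1)$.

Given $(\psi,P)$, the vector $Y$ is uniform in $\operatorname{ran}P\cap\{x,\psi\}^\perp$, which has dimension $k-2$. The conditional mean of $\langle Y|H|Y\rangle$ therefore has modulus at most $(|\tr HP|+2\|H\|)/(k-2)$. As $\tr HP=\|H\|^2+O_*(N^{-1/2})$, the last term of Eq.~(\ref{cavity}) is at most $K\lambda/\kappa+o(1)$. Altogether,
\be\label{almost}
F(N-1,k-1)\le F(N,k)-\ln\tau-\big[\beta(s_0+t_0-s_0t_0)-\ln(s_0t_0)\big]+K\lambda/\kappa+o(1).
\ee
With $r=\sqrt{s_0t_0}\le1$, the bracket is at least $G(r)=\beta(2r-r^2)-2\ln r$. This function decreases up to $r=1/m$, increases up to $r=1-1/m$, and then decreases. Moreover $G(1/m)=G_m$, and $G(1)-G_m=m-1-2\ln m>0$ for $m\ge4$. So the bracket is at least $G_m$, and Eqs.~(\ref{increment}) and (\ref{almost}) give Eq.~(\ref{step}). $\square$

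We can now turn to communication. Let $N=2^n$, $m=2^\ell$ and $k=N/m$. Alice knows a unit vector $\psi\in\mathbb C^N$. Bob knows a projective measurement $M=(P_1,\dots,P_m)$, whose projectors may have any ranks, including zero. They share an arbitrary random variable $X$, independent of the inputs, and may use private randomness. They exchange bits, and $X$ and the earlier bits determine who speaks next and when the exchange ends. All rules are measurable. The protocol is {\it exact} if, for all inputs, it ends almost surely and Bob outputs $i$ with probability $p_i=\langle\psi|P_i|\psi\rangle$.

Let $C(n,\ell)$ be the infimum, over exact protocols, of the supremum over inputs of the expected number of bits. Let $\bar C(n,\ell)$ be the corresponding infimum of the average cost when $\psi$ is uniform and $M$ is an independent, uniformly rotated measurement with all ranks equal to $k$. Clearly $\bar C\le C$.

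Each party chooses its bits from its own input and the earlier bits. The probability of a transcript $\pi$ and an outcome $i$ therefore factorizes,
\be\label{rect}
\Pr(\pi,i\,|\,\psi,M,X)=f_{\pi,X}(\psi)\,g_{\pi,i,X}(M).
\ee
As in Ref.~\cite{montina}, the essential constraint is that an outcome of probability zero never occurs. It holds only outside null sets, and the following lemma removes this difficulty. Let $\omega$ be the invariant probability measure on the pairs $(\psi,P)$ with $P\psi=0$. These pairs form a single orbit of the unitary group.

{\bf Lemma 1.} {\it Propositions 1 and 2 also hold for laws of finite relative entropy carried by Borel sets $A$ and $B$ with $\omega(A\times B)=0$.}

{\bf Proof.} If $P\psi=0$, then $1_A(U\psi)+1_B(UPU^\dagger)\le1$ for almost every unitary $U$. Average the two terms over the $\epsilon$-neighborhood of the identity. This gives continuous functions with $a_\epsilon(\psi)+b_\epsilon(P)\le1$ whenever $P\psi=0$, and they converge in $L^1(\sigma)$ to $1_A$ and $1_B$. So $p>0$ on the product of the compact sets $\{a_\epsilon\ge2/3\}$ and $\{b_\epsilon\ge2/3\}$, whose probabilities under $\mu$ and $\nu$ tend to one. Apply the propositions to the laws conditioned on these sets and let $\epsilon\to0$. The entropies and $\E p$ converge, and Fatou's lemma handles $\E\ln(1/p)$. $\square$

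We are ready for the main result. Put $S_{N,k}=\sum_{j=k+1}^N1/j$, and let $\gamma$ be Euler's constant.

{\bf Theorem 1.} {\it The following estimates hold as $n\to\infty$, uniformly in $\ell$.

(i) $C(n,1)=2^n+o(2^n)$. The same is true if Bob only tests a rank-$1$ projector against its complement.

(ii) For $2\le\ell\le n$,
\be\label{avg}
\bar C(n,\ell)=2^nS_{N,k}\log_2e+o(2^n),
\ee
\be\label{worst}
\ell\,2^n-2^\ell-o(2^n)\le C(n,\ell)\le\ell\,2^n+o(2^n).
\ee
In particular, $C(n,\ell)=(1+o(1))\,\ell\,2^n$ for $1\le\ell\le n$, and $\bar C(n,n)=[\,n-(1-\gamma)\log_2e\,]2^n+o(2^n)$.}

{\bf Proof of the lower bounds.} For (ii), use the random inputs that define $\bar C$, and take a protocol of finite average cost $\bar c$. By Eq.~(\ref{rect}), the inputs remain independent given $(X,\pi,i)$. Let $\mu$ and $\nu$ be the conditional laws of $\psi$ and $P_i$.

For each $X$ the transcripts are prefix-free. The mutual information between the inputs and $(\pi,i)$, given $X$, is therefore at most $(\bar c+\ell)\ln2$. It equals the mean relative entropy of the conditional input law with respect to the original one, which can only decrease when $M$ is replaced by $P_i$. Hence
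\be\label{info}
(\bar c+\ell)\ln2\ge\big\langle D(\mu)+D(\nu)\big\rangle,
\ee
where the brackets denote the mean over $(X,\pi,i)$.

If $\psi$ is instead drawn uniformly from $\ker P_i$, the outcome $i$ never occurs. Let $\bar g(P)$ be the mean of $g_{\pi,i,X}(M)$ given $P_i=P$. Then $\int f_{\pi,X}\,\bar g\,d\omega=0$ for almost every $X$ and all $\pi,i$. The laws $\mu$ and $\nu$ are carried by $\{f_{\pi,X}>0\}$ and $\{\bar g>0\}$, so Lemma~1 applies.

The Born probability $p$ of the outcome that actually occurs has the law ${\rm Beta}(k+1,N-k)$. Thus
\be\label{moments}
\langle\E\ln(1/p)\rangle=S_{N,k},\qquad\langle\E p\rangle=\frac{k+1}{N+1}\le\frac1m+\frac1N .
\ee
Given $\epsilon>0$, Proposition~1 bounds the right side of Eq.~(\ref{info}) below by $(N-1)S_{N,k}-\epsilon N$ for all $m$ above a constant $m_0(\epsilon)$. For each of the finitely many $m$ with $4\le m\le m_0$, Proposition~2 gives $N\ln m-o(N)$. Since $\ln m-1/(2k)\le S_{N,k}\le\ln m$, both lower bounds in (ii) follow.

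For (i), let $\psi$ be uniform and let Bob test $|\psi\rangle\langle\psi|$, so that the outcome is always positive. Let $\mu$ and $\nu$ be the laws of $\psi$ and $|\psi\rangle\langle\psi|$ given $(X,\pi)$. The average cost is at least $\langle D(\mu)\rangle/\ln2$. These laws are carried by the sets where the two factors in Eq.~(\ref{rect}) are positive, and the positive outcome never occurs for orthogonal vectors. So Lemma~1 applies to $\mu\otimes\nu$, with projectors of rank one. Let $\rho$ be the mean of $|\psi\rangle\langle\psi|$ under $\mu$. Since $D(\nu)\le D(\mu)$ and $\E p=\tr\rho^2$, Proposition~1 and Jensen's inequality give
\be\label{one}
2D(\mu)\ge-(N-1)\ln\tr\rho^2-o(N).
\ee
Let $\Pi$ project on the $r=\lceil\sqrt N\rceil$ leading eigenvectors of $\rho$, and put $y=\tr\Pi\rho$. If $y\le1/2$, then $\tr\rho^2\le1/4+1/r$, and Eq.~(\ref{one}) gives $D(\mu)\ge N\ln2-o(N)$. If $y>1/2$, we use the beta integral $\E_\sigma(1-\langle\psi|\Pi|\psi\rangle)^{-(N-r-1)}=\binom{N-1}r$. The variational principle and Jensen's inequality give $D(\mu)\ge-(N-r-1)\ln(1-y)-r\ln N$, with the same conclusion. $\square$

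The last paragraph only serves to keep the proof self-contained; the complex double cap theorem~\cite{complexcap} could be used in its place.

The matching protocol uses three known tools. Alice can convey a sample by pointing to an entry of a shared list~\cite{steiner}. A random vector near $\psi$ gives an approximate simulation~\cite{montina2}. Sending digits until the outcome is decided gives an exact but costly one~\cite{massar}. The saving comes from letting Bob choose a tentative outcome first. He then requests just enough precision to be certain that this one outcome is possible.

{\bf Proof of the upper bounds.} Let $N$ be large and put $\tau_i=\tr P_i/N$. For $z>0$, let $\Omega(\psi,z)$ be the cap of rays $x$ with $|\langle x|\psi\rangle|^2\ge z/(1+z)$. Its angular radius is $\operatorname{arccot}\sqrt z$ and its measure is $(1+z)^{1-N}$. A uniform point of the cap can be written as
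\be
\sqrt{1+z}\;x=\sqrt{z+|v_0|^2}\,\psi+v-v_0\psi,\qquad v_0=\langle\psi|v\rangle,
\ee
where $v$ is a uniform unit vector. The right side is within $2|v_0|$ of $\sqrt z\psi+v$. The functions $|v_0|$ and $|P_i(\sqrt z\psi+v)|$ are $1$-Lipschitz in $v$, with mean squares $1/N$ and $zp_i+\tau_i$. Let $\epsilon$ be a large absolute constant times $\sqrt{(\ln N)/N}$. By concentration, with probability at least $1-N^{-10}$,
\be\label{good}
\Big|\sqrt{1+z}\,|P_ix|-\sqrt{zp_i+\tau_i}\Big|\le\epsilon\quad\text{for all }i .
\ee
We call such a point good. Put $\delta=\epsilon^{1/3}$ and $z_1=\delta^2m$. The protocol has three steps.

1. Alice sends the index of the first ray $x_1\in\Omega(\psi,z_1)$ in a shared list of independent uniform rays. Bob computes
\be
q_i=\frac{\max\{0,\sqrt{1+z_1}\,|P_ix_1|-\epsilon\}^2-\tau_i}{z_1}.
\ee
He replaces every $q_i<\delta/m$ by zero. If the sum then exceeds one, he replaces all of them by zero.

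2. Bob selects $i$ with probability $(1-\delta)q_i$. If he selects nothing, he calls step 3. Otherwise he sends $z_2$, the number $(1-\tau_i+\delta)/q_i$ rounded up to a multiple of $\delta$. Let $\alpha_j=\operatorname{arccot}\sqrt{z_j}$. The cap around $x_1$ of radius $\alpha=\min\{\pi/2,\alpha_1+\alpha_2\}$ contains $\Omega(\psi,z_2)$. Alice points to the first ray $x_2\in\Omega(\psi,z_2)$ in a fresh shared list drawn uniformly from this larger cap. Bob outputs $i$ if $\sqrt{1+z_2}\,|P_ix_2|\ge1+\epsilon$, and otherwise calls step 3.

3. Let $s_i(\psi)$ be the overall probability of output $i$ in step 2, and let $e(\psi)=1-\sum_is_i(\psi)$. Bob knows these functions of $\psi$. He samples from $r_i(\psi)=(p_i-s_i)/e$ as follows. He draws a uniform number in $[0,1]$. In each round, Alice sends one more binary digit of each real coordinate of $\psi$. Bob stops her when the position of his number among the partial sums of the $r_i$ is the same for all unit vectors compatible with the digits.

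We first check that $s_i\le p_i$. If $x_1$ is good, then $q_i\le p_i$, and the Cauchy--Schwarz inequality gives
\be\label{mass}
\sum_iq_i\ge1-4\epsilon\sqrt{m(1+z_1)}/z_1-\delta=1-O(\delta).
\ee
Hence $s_i\le(1-\delta)(p_i+N^{-10})\le p_i$ whenever $p_i\ge N^{-3}$. On the other hand, every $x_2\in\Omega(\psi,z_2)$ has $|P_ix_2|\le\sqrt{p_i}+(1+z_2)^{-1/2}$, and $z_2\le3m/\delta$. So Bob's test can succeed only if $p_i\ge\epsilon^2/(1+z_2)\ge N^{-3}$, and $s_i=0$ for smaller $p_i$. Thus the $r_i$ form a probability distribution, and the output law is $s_i+e\,r_i=p_i$.

If $x_1$ and $x_2$ are good, the test succeeds, because $\sqrt{z_2p_i+\tau_i}\ge\sqrt{1+\delta}\ge1+2\epsilon$. Therefore $\delta\le e(\psi)\le O(\delta)$.

Two caps with parameter $z$ and centers at angle $\vartheta$ share a cap whose radius is smaller by $\vartheta$. Their uniform laws thus differ by at most $2N\vartheta\sqrt{1+z}$ in total variation. It follows that $s_i$ and $r_i$ are $N^{O(1)}$-Lipschitz in $\psi$. Step 3 then needs more than $j$ rounds with probability at most $N^{O(1)}2^{-j}$. It ends almost surely and contributes $O(\delta N\log N)=o(N)$ bits to the expected cost.

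The index of the first success in trials of probability $t$ can be sent with $\log_2(1/t)+O(\log\log(4/t))$ expected bits~\cite{elias}. The value $z_2$ takes $O(\log N)$ bits. Up to $O(\log N)$, steps 1 and 2 therefore cost $N-1$ times the mean binary logarithm of
\be\label{cost}
(1+z_1)(1+z_2)\sin^2\alpha\le1+(\sqrt{z_1}+\sqrt{z_2})^2\le(1+\delta)(1+z_2+\delta m),
\ee
where $z_2=0$ if nothing is selected. For the first inequality, note that the left side equals $(\sqrt{z_1}+\sqrt{z_2})^2$ when $\alpha_1+\alpha_2\le\pi/2$, and that $z_1z_2<1$ otherwise. Since $z_2\le(1-\tau_i+2\delta)/q_i$, the mean of $z_2$ is at most $m-1+2\delta m$. Jensen's inequality bounds the total cost by $N\log_2m+O(\delta N\log N)$ on every input. This proves the upper bounds in (i) and Eq.~(\ref{worst}).

For Eq.~(\ref{avg}), let $\tau_i=1/m$. Given a good $x_1$, the mean natural logarithm of the right side of Eq.~(\ref{cost}) is at most
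\be
\sum_iq_i\ln\frac{1-1/m+2\delta+(1+\delta m)q_i}{q_i}+O(\delta\ln N)
\le\sum_ip_i\ln\frac1{p_i}+(1+\delta m)\sum_ip_i^2-\frac1m+O(\delta\ln N).
\ee
Here we used $\ln(1+y)\le y$, $q_i\ln(p_i/q_i)\le p_i-q_i$ and Eq.~(\ref{mass}). By Eq.~(\ref{moments}), the average over the inputs is at most $S_{N,k}+O(\delta\ln N)$. The event that $x_1$ is not good contributes $o(1)$ bits. $\square$

The theorem carries over to Bell experiments.

{\bf Corollary.} {\it Let Alice and Bob share $n$ ebits. Alice performs an arbitrary projective measurement, and Bob one with at most $2^\ell$ outcomes, where $2\le\ell\le n$. The optimal expected two-way cost of exactly simulating the joint outcomes with shared randomness, on the hardest input, obeys the bounds in Eq.~(\ref{worst}).}

For the upper bound, Alice refines her measurement to a basis and picks one of its vectors uniformly. This fixes her outcome, and the parties run the protocol above with the complex conjugate of that vector as $\psi$. For the lower bound, give Alice a uniformly random basis and add her outcome to the record $(\pi,i)$, which increases the information by at most $n$ bits. Let $\psi$ be the conjugate of the basis vector that she reports. The inputs are again independent given the record, and the probability of the two outcomes is $\langle\psi|P_i|\psi\rangle/N$. So Lemma~1 and Eq.~(\ref{moments}) apply as before.

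In conclusion, an exact two-way simulation of $n$ qubits followed by a projective measurement with an $\ell$-bit outcome costs $(1+o(1))\,\ell\,2^n$ expected bits on the hardest input. Our estimates are asymptotic and give no new value for small $n$. When $n-\ell$ stays bounded, they fix the term of order $2^n$ only for random inputs. For a complete measurement on the hardest input, its coefficient lies between $-0.61$ and $0$, and its exact value remains open.

\begin{thebibliography}{99}
\bibitem{toner} B. F. Toner and D. Bacon, Phys. Rev. Lett. {\bf 91}, 187904 (2003).
\bibitem{brassard} G. Brassard, R. Cleve, and A. Tapp, Phys. Rev. Lett. {\bf 83}, 1874 (1999).
\bibitem{montina} A. Montina, Phys. Rev. A {\bf 84}, 060303(R) (2011); arXiv:1110.5944.
\bibitem{ibiapina} A. Ibiapina, C. Gomes, A. Pio, S. Belo, and E. Ferreira, arXiv:2610.27523.
\bibitem{complexcap} M. Nowicki and Artificial Hyperintelligence Eve, Zenodo 25132741 and 25199613 (2026), as quoted in Theorem 2 of A. Glazyrin, arXiv:2612.36563.
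\bibitem{degois} C. de Gois, T. S. R. Santos, and C. Vieira, arXiv:2609.04182.
\bibitem{castellano} R. Castellano, P. Sekatski, and N. Brunner, arXiv:2610.19060.
\bibitem{massar} S. Massar, D. Bacon, N. J. Cerf, and R. Cleve, Phys. Rev. A {\bf 63}, 052305 (2001).
\bibitem{montanaro} A. Montanaro, Quantum {\bf 3}, 154 (2019); arXiv:1612.06546.
\bibitem{wolf} A. Montina and S. Wolf, arXiv:1402.6299.
\bibitem{chen} K.-S. Chen, G. N. M. Tabia, B.-A. Tsai, S. Kumari, and Y.-C. Liang, arXiv:2610.04648.
\bibitem{fathi} M. Fathi, Electron. Commun. Probab. {\bf 23}, 81 (2018).
\bibitem{bianchi} G. Bianchi and M. Kelly, Proc. Amer. Math. Soc. {\bf 143}, 4901 (2015).
\bibitem{mpv} M. M\'ezard, G. Parisi, and M. A. Virasoro, {\it Spin Glass Theory and Beyond} (World Scientific, 1987).
\bibitem{eldan} R. Eldan, Probab. Theory Relat. Fields {\bf 176}, 737 (2020).
\bibitem{beckner} W. Beckner, Ann. of Math. {\bf 102}, 159 (1975).
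\bibitem{dlmf} {\it NIST Digital Library of Mathematical Functions}, Sec.~10.49.
\bibitem{meckes} E. S. Meckes, {\it The Random Matrix Theory of the Classical Compact Groups} (Cambridge University Press, 2019), Chap.~5.
\bibitem{steiner} M. Steiner, Phys. Lett. A {\bf 270}, 239 (2000).
\bibitem{montina2} A. Montina, arXiv:1301.3452.
\bibitem{elias} P. Elias, IEEE Trans. Inf. Theory {\bf 21}, 194 (1975).
\end{thebibliography}

\end{document}
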